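\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\bi}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}\,}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Proof of Wilks' Theorem for the Jackknife Empirical Likelihood $K$-sample Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The jackknife empirical likelihood test of Sang, Dang and Zhao compares $K$ distributions through their within-sample and pooled Gini distances. Its statistic has a limiting $\chi^2_{K-1}$ null distribution. We give a short, self-contained proof of this theorem under the original conditions. One explicit array bounds the profile likelihood ratio from both sides, and the nuisance parameter cancels exactly from the bound. The statistic then reduces to the between-group sum of squares of a one-way analysis of variance. The proof needs no Lagrange equations, no localization of the nuisance parameter and no limit theorem for $U$-statistics. The same upper bound yields the consistency of the test.

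\vskip.2cm
\noindent{\bf Keywords:} Energy distance, Euclidean likelihood, Jackknife empirical likelihood, $K$-sample test, Wilks' theorem.

\vskip.2cm
\noindent\textit{MSC 2020 subject classification}: 62G10, 62G20
\end{abstract}

\section{Introduction}

The $K$-sample problem asks whether $K$ independent samples share one distribution. For multivariate data, a convenient way to compare distributions is through the expected distances between observations.

\begin{definition}[Energy distance]
Let $F$ and $G$ be distributions on $\mathbb{R}^d$ with finite first moments. With $\bi X,\bi X'\sim F$ and $\bi Y,\bi Y'\sim G$ all independent, put
\[
\mathcal{E}(F,G)=2\E\|\bi X-\bi Y\|-\E\|\bi X-\bi X'\|-\E\|\bi Y-\bi Y'\|.
\]
\end{definition}
It is known that $\mathcal{E}(F,G)\ge0$, with equality exactly when $F=G$ (\cite{Szekely13}). The null limit of the empirical version depends on the unknown distribution, so energy tests are usually calibrated by permutation.

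Empirical likelihood (EL, \cite{Owen1988}) offers a chi-square calibration instead. Jing, Yuan and Zhou (\cite{Jing2009}) adapted it to $U$-statistics by applying it to jackknife pseudo-values, which gives the jackknife empirical likelihood (JEL). Sang, Dang and Zhao (\cite{Sang2019}) combined JEL with the categorical Gini correlation (\cite{Dang2018}) to obtain a $K$-sample test. Their main theorem states that the likelihood ratio $R$, maximized over an unknown common mean $\theta$, satisfies $-2\log R\stackrel{d}{\to}\chi^2_{K-1}$ under the null hypothesis.

The proof in \cite{Sang2019} is the only one of this theorem that we know. It locates a root of $K+2$ Lagrange equations by a lemma taken from \cite{Liu2019}, linearizes the equations and inverts the resulting matrix. It then uses expansions from \cite{Jing2009}, a joint central limit theorem for $K+1$ dependent $U$-statistics and an eigenvalue computation.

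Several general techniques bear on the problem. Owen (\cite{Owen1991}) developed an EL analysis of variance for independent samples, and introduced the Euclidean likelihood, whose optimal weights are linear in the data. Hjort, McKeague and Van Keilegom (\cite{Hjort2009}) analyzed the dual problem, using a convex hull condition and a bound on the multiplier. Peng and Schick (\cite{Peng2013}) gave a deterministic error bound for the quadratic approximation at a fixed mean. Peng and Tan (\cite{Peng2018}) justified JEL by comparing pseudo-values with their Hoeffding projections. Closest to our argument is that of Namkoong (\cite{Namkoong2026}), who works directly with the weights, as in \cite{Duchi2021}. He uses linear weights and convexity to find the cost of reaching each nearby mean, and then minimizes that cost over the null set. To apply these techniques to $R$, one would approximate the likelihood uniformly for $\theta$ near its true value, exclude all other $\theta$, and optimize the approximation.

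We show that the uniform approximation and the exclusion step are both unnecessary. Let $1+u_{ki}$ be the optimal Euclidean weights of the profile problem, scaled to average one, and let $Q=\sum u_{ki}^2$. If all $|u_{ki}|<1$, then
\begin{equation}\label{sandwich}
\prod_{k,i}(1+u_{ki})\ \le\ R\ \le\ e^{-Q}\prod_{k,i}(1-u_{ki})^{-1}.
\end{equation}
The left inequality holds because these weights are feasible. The right one follows from $x\le e^{x-1}$, for all $\theta$ at once. Both sides are close to $e^{-Q/2}$, and $Q$ is Cochran's homogeneity statistic (\cite{Cochran1954}) computed from the pseudo-values. Linear weights, weak duality and the Hoeffding decomposition are established tools. Our contribution is to use one array for both bounds on the profile ratio, and to derive the theorem from it with only the classical law of large numbers and central limit theorem.

Section 2 defines the test and states the results, and Section 3 gives a brief summary. The proofs are in the Appendix. Since the test itself is unchanged, we refer to \cite{Sang2019} for simulations and a data example.

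\section{Wilks' theorem for the $K$-sample JEL test}

Fix $K\ge2$. For $k=1,\dots,K$, let $\mathcal{A}_k=(\bi X^k_1,\dots,\bi X^k_{n_k})$ be independent random samples from distributions $F_k$ on $\mathbb{R}^d$, with $n_k\ge3$. We give the index $0$ to the pooled sample, so $\mathcal{A}_0=(\bi X^0_1,\dots,\bi X^0_{n_0})$ lists all $n_0=n=n_1+\dots+n_K$ observations. The null hypothesis is
\[
H_0:\ F_1=\dots=F_K .
\]

\subsection{Gini distances and the Gini correlation}

Suppose that the $F_k$ have finite first moments, and let $F=\sum_{k=1}^K\alpha_kF_k$ be a mixture with positive weights. Write $\Delta$ and $\Delta_k$ for the expected distance between two independent draws from $F$ and from $F_k$, respectively. The categorical Gini correlation of \cite{Dang2018} is $S/\Delta$, where
\begin{equation}\label{gini}
S=\Delta-\sum_{k=1}^K\alpha_k\Delta_k=\sum_{1\le j<k\le K}\alpha_j\alpha_k\,\mathcal{E}(F_j,F_k).
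\end{equation}
The second equality comes from expanding $\Delta$ over pairs of mixture components. Hence $H_0$ holds if and only if $\Delta=\Delta_1=\dots=\Delta_K$, and this is the restriction that the JEL tests.

\subsection{JEL ratio and its limit}

For $k=0,1,\dots,K$, define
\[
U_k=\binom{n_k}{2}^{-1}\sum_{i<j}\|\bi X^k_i-\bi X^k_j\|,\qquad
V_{ki}=n_kU_k-(n_k-1)U_k^{(-i)},\quad i=1,\dots,n_k,
\]
where $U_k^{(-i)}$ is computed from $\mathcal{A}_k$ without its $i$th observation. The $U_k^{(-i)}$ average to $U_k$, and therefore so do the pseudo-values $V_{ki}$.

Call an array $w=(w_{ki})$ of $2n$ nonnegative numbers \emph{feasible} if, for some $\theta\in\mathbb{R}$,
\begin{equation}\label{constraint}
\sum_{i=1}^{n_k}w_{ki}=n_k,\qquad \sum_{i=1}^{n_k}w_{ki}V_{ki}=n_k\theta,\qquad k=0,1,\dots,K.
\end{equation}
The JEL ratio is
\[
R=\max\Big\{\prod_{k=0}^K\prod_{i=1}^{n_k}w_{ki}:\ w\text{ is feasible}\Big\},
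\]
with $R=0$ if no array is feasible. This is the ratio defined by equations (7) and (8) of \cite{Sang2019}, whose probabilities are $w_{ki}/n_k$.

Let $g_k(\bi x)=\E\|\bi x-\bi X^k_1\|$ and $\sigma_{g_k}^2=\Var g_k(\bi X^k_1)$. The conditions of \cite{Sang2019} are
\begin{itemize}
\item \textbf{C1.} $0<\sigma_{g_k}<\infty$ for $k=1,\dots,K$;
\item \textbf{C2.} $n_k/n\to\alpha_k>0$ for $k=1,\dots,K$.
\end{itemize}
Under \textbf{C1} the function $g_k$ is finite, and $\|\bi x\|\le g_k(\bi x)+g_k(\bi 0)$ shows that $\E\|\bi X^k_1\|^2<\infty$. The following is Theorem 2.1 of \cite{Sang2019}.

\begin{theorem}\label{wilks}
If $H_0$, \textbf{C1} and \textbf{C2} hold, then $-2\log R\stackrel{d}{\to}\chi^2_{K-1}$ as $n\to\infty$.
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

\begin{remark}
Equating $K+1$ means would ordinarily give $K$ degrees of freedom. Here the pooled mean is, to first order, already the best common value for the other $K$ means. It therefore adds nothing to the limit.
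\end{remark}

Our method also gives Theorem 2.2 of \cite{Sang2019}. The argument does not require the $\Delta_k$ to differ from one another, so it covers pure location shifts.

\begin{theorem}\label{consistency}
If \textbf{C1} and \textbf{C2} hold and the fixed distributions $F_1,\dots,F_K$ are not all equal, then $-2\log R\to\infty$ in probability. In particular, the power of the test with any fixed critical value tends to one.
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

\section{Conclusion}

Wilks' theorem for the $K$-sample JEL test follows from two elementary facts. The statistic $-2\log R$ is close to Cochran's statistic by a deterministic inequality. The vector of pseudo-values is within Euclidean distance $O_p(1)$ of a vector of i.i.d.\ variables. Because the first fact holds for arbitrary numbers, the dependence between the pooled sample and its parts causes no difficulty in the optimization.

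The proof of Theorem \ref{wilks} uses only that the kernel $\|\bi x-\bi y\|$ is symmetric, square integrable and nondegenerate. It thus applies to any other kernel of degree two with these properties.

\section{Appendix}

Sums and products without indices run over all pairs $(k,i)$ with $0\le k\le K$ and $1\le i\le n_k$. Let $s_k^2=n_k^{-1}\sum_i(V_{ki}-U_k)^2$. When all $s_k>0$, define
\[
Q=\min_{t\in\mathbb{R}}\sum_{k=0}^K\frac{n_k(t-U_k)^2}{s_k^2},\qquad
M=\max_{k,i}\frac{|V_{ki}-U_k|}{\sqrt{n_k}\,s_k}.
\]

\begin{lemma}\label{deterministic}
If all $s_k>0$ and $M\sqrt Q\le1/2$, then $|-2\log R-Q|\le2MQ^{3/2}$.
\end{lemma}
\begin{proof}
Let $\hat\theta$ attain the minimum in $Q$, so that $\sum_{k=0}^K n_k(\hat\theta-U_k)/s_k^2=0$. Put
\[
u_{ki}=(\hat\theta-U_k)(V_{ki}-U_k)/s_k^2 .
\]
Directly from the definitions,
\[
\sum_iu_{ki}=0,\qquad \sum_iu_{ki}V_{ki}=n_k(\hat\theta-U_k),\qquad
\sum u_{ki}^2=Q,\qquad |u_{ki}|\le M\sqrt Q\le\tfrac12 .
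\]
Thus $(1+u_{ki})$ is feasible with $\theta=\hat\theta$, which proves the lower bound in (\ref{sandwich}).

Now let $w$ be any feasible array, with any $\theta$. Multiply the inequalities $x\le e^{x-1}$ for the $2n$ numbers $x=w_{ki}(1-u_{ki})\ge0$. Since $\sum w_{ki}=2n$, we get
\begin{equation}\label{dual}
\prod w_{ki}\,\prod(1-u_{ki})\le\exp\Big(-\sum w_{ki}u_{ki}\Big).
\end{equation}
By (\ref{constraint}),
\[
\sum w_{ki}u_{ki}=\sum_{k=0}^K\frac{n_k(\hat\theta-U_k)(\theta-U_k)}{s_k^2}=Q,
\]
because the coefficient of $\theta$ is zero, so that $\theta$ may be replaced by $\hat\theta$. This proves the upper bound in (\ref{sandwich}).

Finally, $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$. Hence each of the two sums $\sum\log(1\pm u_{ki})$ is within $\sum|u_{ki}|^3\le MQ^{3/2}$ of $-Q/2$. By (\ref{sandwich}), $\log R$ is also within $MQ^{3/2}$ of $-Q/2$.
\end{proof}

Under $H_0$, write $g$ for the common function $g_k$, and put
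\[
Y_{ki}=2g(\bi X^k_i)-\Delta,\qquad \bar Y_k=\frac1{n_k}\sum_iY_{ki},\qquad k=0,1,\dots,K.
\]
For each $k$, the $Y_{ki}$ are i.i.d.\ with mean $\Delta$ and variance $\sigma^2=4\sigma_{g_1}^2$. The next lemma collects known facts (see \cite{Hoeffding1948,Jing2009,Peng2018}), which we derive together from one second-moment calculation.

\begin{lemma}\label{pseudo}
Under $H_0$ and \textbf{C1}, for each $k=0,1,\dots,K$, as $n_k\to\infty$,
\[
\sqrt{n_k}\,(U_k-\bar Y_k)=o_p(1),\qquad s_k=\sigma+o_p(1),\qquad \max_i|V_{ki}-U_k|=o_p(\sqrt{n_k}).
\]
\end{lemma}
\begin{proof}
Drop the index $k$ and write $m=n_k$. For $i\ne j$, let
\[
r_{ij}=\|\bi X_i-\bi X_j\|-(Y_i+Y_j)/2,\qquad \tau^2=\E r_{12}^2<\infty .
\]
Since $\E(r_{ij}\mid\bi X_i)=\E(r_{ij}\mid\bi X_j)=0$, the $r_{ij}$ with $i<j$ are centered and uncorrelated. Their average is $U-\bar Y$, so $\E(U-\bar Y)^2=\tau^2/\binom m2$. This gives the first claim.

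Pseudo-values are linear in the statistic, and those of $\bar Y$ are the $Y_i$. Therefore
\begin{equation}\label{remainder}
V_i-Y_i=\frac{2}{m-1}\sum_{j\ne i}r_{ij}-\frac{2}{(m-1)(m-2)}\sum_{\substack{j<l\\ j,l\ne i}}r_{jl},
\end{equation}
and
\[
\E\sum_i(V_i-Y_i)^2=m\tau^2\left\{\frac4{m-1}+\frac2{(m-1)(m-2)}\right\}\le9\tau^2 .
\]
Centering does not increase Euclidean length, so the vectors $m^{-1/2}(V_i-U)_{i\le m}$ and $m^{-1/2}(Y_i-\bar Y)_{i\le m}$ are at Euclidean distance $o_p(1)$. The length of the second vector tends to $\sigma$ by the law of large numbers. Its largest absolute entry is $o_p(1)$, because for every $\varepsilon>0$,
\[
P\big(\max_i|Y_i|>\varepsilon\sqrt m\big)\le\varepsilon^{-2}\,\E\big[Y_1^2\,I(|Y_1|>\varepsilon\sqrt m)\big]\to0 .
\]
The first vector inherits both properties, and these are the remaining two claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wilks}]
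For $\bi x=(x_0,\dots,x_K)$, let $q(\bi x)=\min_t\sum_{k=0}^Kn_k(x_k-t)^2$. Consider first $\bar{\bi Y}=(\bar Y_0,\dots,\bar Y_K)$. Since $\bar Y_0=\sum_{k=1}^K(n_k/n)\bar Y_k$, the choice $t=\bar Y_0$ minimizes both the term $k=0$ and the sum of the other terms. With $\xi_k=\sqrt{n_k}(\bar Y_k-\Delta)/\sigma$, it follows that
\[
\frac{q(\bar{\bi Y})}{\sigma^2}=\sum_{k=1}^K\frac{n_k(\bar Y_k-\bar Y_0)^2}{\sigma^2}
=\sum_{k=1}^K\xi_k^2-\Big(\sum_{k=1}^K\sqrt{n_k/n}\;\xi_k\Big)^2\stackrel{d}{\to}\chi^2_{K-1}.
\]
Indeed, $\xi_1,\dots,\xi_K$ are independent and asymptotically standard normal. The limit is thus the squared length of a standard normal vector in $\mathbb{R}^K$ projected on the hyperplane orthogonal to the unit vector $(\sqrt{\alpha_1},\dots,\sqrt{\alpha_K})$.

Now let $\bi U=(U_0,\dots,U_K)$. As $\sqrt q$ is the distance to a line in a weighted Euclidean norm, the triangle inequality and Lemma \ref{pseudo} give
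\[
\Big|\sqrt{q(\bi U)}-\sqrt{q(\bar{\bi Y})}\Big|^2\le\sum_{k=0}^Kn_k(U_k-\bar Y_k)^2=o_p(1).
\]
By the same lemma, every $s_k$ tends to $\sigma>0$ in probability and $M=o_p(1)$. Since $Q$ lies between $q(\bi U)/\max_ks_k^2$ and $q(\bi U)/\min_ks_k^2$, we obtain $Q\stackrel{d}{\to}\chi^2_{K-1}$. So Lemma \ref{deterministic} applies with probability tending to one, and it gives $-2\log R=Q+o_p(1)$.
\end{proof}

\begin{remark}
Condition \textbf{C2} can be weakened to $\min_kn_k\to\infty$ in Theorem \ref{wilks}. Every subsequence has a further subsequence along which all the $n_k/n$ converge, and the proof applies to it even if some of the limits are zero.
\end{remark}

\begin{proof}[Proof of Theorem \ref{consistency}]
By (\ref{gini}), $\Delta>\Delta_j$ for some $j\ge1$. We have $\E U_j=\Delta_j$ and, by \textbf{C2}, $\E U_0\to\Delta$. Both variances are $O(1/n)$, because the distances have bounded second moments and distances with no observation in common are independent. Hence $U_0-U_j\to\Delta-\Delta_j>0$ in probability.

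Each pseudo-value is a linear combination of distances with the coefficients shown in (\ref{remainder}), whose absolute values sum to $3$. So $\E V_{ki}^2$ is uniformly bounded and $s_k^2=O_p(1)$. This time, put
\[
u_{0i}=-n^{1/4}\,\frac{V_{0i}-U_0}{n},\qquad u_{ji}=n^{1/4}\,\frac{V_{ji}-U_j}{n_j},\qquad u_{ki}=0\quad(k\ne0,j).
\]
Then $\sum u_{ki}=0$ and $\sum u_{ki}^2=\sqrt n\,(s_0^2/n+s_j^2/n_j)=o_p(1)$. Consequently $\max|u_{ki}|\to0$ and $\prod(1-u_{ki})\to1$ in probability. For every feasible $w$ the parameter $\theta$ cancels again, and $\sum w_{ki}u_{ki}=n^{1/4}(U_0-U_j)$. Inequality (\ref{dual}) holds for any array with all $u_{ki}<1$. With probability tending to one, it gives
\[
R\le2\exp\{-n^{1/4}(U_0-U_j)\},
\]
and the right side tends to zero in probability.
\end{proof}

\end{document}
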